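# A Direct Proof of the Closure Theorem for Confluences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confluence is a finite ordered set whose principal up-sets are lattices. H. Soldano showed that the ranges of closure operators on a confluence are exactly its subsets closed under local meet, and gave a formula for the operator. We prove this theorem, formula included, in two short paragraphs that use only the definitions. The proof does not invoke the corresponding theorem for lattices, glue local operators, or pass through maximal lower bounds. It also applies to infinite ordered sets whose principal up-sets are complete lattices. We then give a similarly direct construction of the closure operator induced on a subconfluence of a finite lattice.

## 1. Introduction

Closed pattern mining and formal concept analysis rely on a classical fact: in a finite lattice, the ranges of closure operators are the subsets closed under meet [1]. Some natural pattern languages are not lattices. Two connected subgraphs of a graph, for instance, may have several maximal connected subgraphs in common. M. Boley and coauthors [2] studied set systems of this kind that still admit support closure operators. H. Soldano [3, 4] then introduced the corresponding order structure, the *confluence*, in which each principal up-set has its own *local meet*. The central result of that theory [4, Theorem 1] says that the classical fact remains true in a confluence when meets are replaced by local meets.

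We know of two routes to this result. The proof in [4] applies the lattice theorem in every principal up-set, and then glues the resulting operators by means of a lemma comparing local meets. The second route is implicit in earlier work. M. Hawrylycz and V. Reiner [5, Proposition 3] proved that a subset of a finite ordered set is the range of a closure operator if and only if it contains all maximal lower bounds of its own subsets. F. Dacar [6] extends this criterion to a class of infinite ordered sets, and C. Ronse [7] reviews the history of the subject. Soldano's characterization follows once local meets have been identified with maximal lower bounds.

We show that neither reduction is needed, because the textbook argument for lattices can be run directly on a confluence. In one direction, a closure operator only moves elements upwards, so it never leaves the up-set in which a meet was taken. In the other, a single local meet supplies the least closed element above a given element. Being least is a property that does not refer to any up-set, so there is nothing to glue.

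Section 2 fixes the notation. Section 3 contains the proof, its consequences, and the case of subconfluences of a finite lattice. Section 4 compares the proof with the two earlier routes. Proofs of the secondary statements are in Appendix A.

The statements of Section 3 are Soldano's, who also remarks that the theory extends to infinite complete structures [4, Section 8]. The ingredients of the proof are classical. The inequality in its first half appears in [5], and the use of least elements in its second half is standard [5, 8]. Our contribution is only the shorter derivation, in which these ingredients are proved rather than quoted.

## 2. Closure operators on an ordered set

Let $F$ be an ordered set. For $C\subseteq F$ and $t\in F$ we write
$$C^t=\{c\in C\mid c\ge t\},$$
whether or not $t$ belongs to $C$. Thus $F^t$ is the principal up-set of $t$, and $C^t=C\cap F^t$.

**Definition 1.** A map $f:F\to F$ is a *closure operator* when, for all $x,y\in F$, it is

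- extensive: $x\le f(x)$;
- monotone: $x\le y$ implies $f(x)\le f(y)$;
- idempotent: $f(f(x))=f(x)$.

The range $f[F]$ of such a map is called a *closure subset* of $F$.

Idempotence says exactly that $f$ fixes every element of its range.

## 3. Closure operators on a confluence

### 3.1. Confluences and local meets

**Definition 2.** An ordered set $F$ is a *complete confluence* when, for each $t\in F$, every subset $S\subseteq F^t$ has a greatest lower bound in $F^t$. This *local meet* is written $\bigwedge_t S$. The empty set is allowed, and $\bigwedge_t\emptyset$ is the greatest element of $F^t$. A finite complete confluence is simply called a *confluence*.

For finite $F$ the definition says that each $F^t$ is a meet-semilattice with a greatest element, as in [4, Definition 3]. Complete confluences also occur, defined through joins, as the *chainmails* of [9].

**Definition 3.** A subset $C$ of a complete confluence $F$ is *closed under local meet* when $\bigwedge_t S\in C$ for all $t\in F$ and all $S\subseteq C^t$, including $S=\emptyset$.

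**Example 1.** Let $F$ consist of the nonempty connected vertex subsets of the cycle with edges $ab,bc,cd,da$, ordered by inclusion. Then $\bigwedge_t S$ is the connected component of $\bigcap S$ that contains $t$. The set $\{abc,acd\}$ has local meet $a$ in $F^a$ and local meet $c$ in $F^c$. So $F$ is a confluence, but this pair has no meet in $F$.

### 3.2. Local meets as least closed elements

**Theorem 1** (Soldano [4, Theorem 1]). *Let $F$ be a confluence, or more generally a complete confluence. The closure subsets of $F$ are exactly its subsets closed under local meet. For such a subset $C$, the only closure operator with range $C$ is*
$$f(t)=\bigwedge\nolimits_t C^t. \tag{1}$$

**Proof.** ($\Rightarrow$) Let $f$ be a closure operator with range $C$. Let $t\in F$, $S\subseteq C^t$ and $u=\bigwedge_t S$. We have $f(u)\ge u\ge t$, and $f(u)\le f(c)=c$ for every $c\in S$. So $f(u)$ is a lower bound of $S$ in $F^t$. As $u$ is the greatest one, $u=f(u)\in C$. Taking $S=C^t$, which contains $f(t)$, we also get $u\le f(t)\le f(u)=u$, and this is (1).

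($\Leftarrow$) Let $C$ be closed under local meet, and define $f$ by (1). Then $f(t)$ belongs to $C^t$, so it is the least element of $C^t$. Hence $t\le f(t)\in C$ for all $t$, and $f(c)=c$ for all $c\in C$. Thus $f$ is extensive and idempotent, with range $C$. If $t\le t'$, then $f(t')\in C^t$, so $f(t)\le f(t')$. $\square$

In [4] the theorem comes with three complements. They too can be obtained without comparing local meets.

**Corollary 1** (See proof A). *Let $F$ be a complete confluence and $C\subseteq F$.*

1. *If $C$ is a closure subset, then $C$ is a complete confluence, and its local meets are those of $F$.*
2. *If $C$ is the range of a closure operator $f$, then $f(t)=\bigwedge_m C^t$ whenever $m\le t$.*
3. *Suppose that $F$ is finite. Then $C$ is a closure subset if and only if $\bigwedge_m S\in C$ for every minimal element $m$ of $F$ and every $S\subseteq C^m$.*

When $F$ is a finite lattice, the third statement is the classical theorem recalled in the introduction. That theorem is therefore a consequence of the proof rather than a prerequisite.

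**Example 2.** In Example 1, the subset $C=\{a,c,abc,acd,abcd\}$ is closed under local meet. Formula (1) gives $f(b)=abc$, $f(d)=acd$ and $f(abd)=abcd$. If we remove $c$ from $C$, we lose the local meet $\bigwedge_c\{abc,acd\}$. The remaining elements above $c$ then have no least element, so $c$ has no closure.

### 3.3. Closure operators on a subconfluence of a lattice

In applications, the confluence lies inside a lattice that already carries a closure operator.

**Definition 4.** A subset $F$ of a finite lattice $T$ is a *subconfluence* of $T$ when $F$ is a confluence and binary joins in each $F^t$ are those of $T$.

For $t\in F$ and $x\in T^t$, the set $\{q\in F\mid t\le q\le x\}$ is finite, contains $t$, and is closed under binary joins. It therefore has a greatest element, written $p_t(x)$. The next result is proved in [4] by a second gluing argument, which can be replaced by taking one join.

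**Proposition 1** (Soldano [4, Proposition 6]; see proof A). *Let $F$ be a subconfluence of a finite lattice $T$, and let $g$ be a closure operator on $T$. Then $f(t)=p_t(g(t))$ defines a closure operator on $F$.*

When $g=\mathrm{i}\circ\mathrm{e}$ is the closure operator of a Galois connection $(\mathrm{i},\mathrm{e})$, this is [4, Theorem 2], on which Galois confluences and concept confluences are built.

## 4. Discussion

We first compare our proof with the one in [4]. (We have not examined the proof in the conference version [3].) That proof has the following steps:

- it quotes both directions of the lattice theorem, together with its formula;
- it restricts a closure operator to each $F^t$ and identifies the range of the restriction;
- conversely, it builds an operator $f_t$ on each $F^t$, and uses a lemma on nested up-sets to show that $f_x(y)=f_y(y)$ for $x\le y$;
- it transfers the three axioms to the map $t\mapsto f_t(t)$, and recovers its range as a union of local ranges.

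None of these steps occurs in Section 3.2. Our whole proof costs the same as the usual proof of the lattice theorem quoted in the first step.

The route through maximal lower bounds needs the following translation, which we state only for comparison.

**Proposition 2** (See proof A). *Let $F$ be a complete confluence and $S\subseteq F$. The maximal lower bounds of $S$ are the elements $\bigwedge_t S$, where $t$ ranges over the lower bounds of $S$.*

After this translation, the criterion of [5] still has to be proved. Its proof shows first that $C^t$ is nonempty, using maximal elements of $F$. It then excludes two distinct minimal elements of $C^t$ by choosing a maximal lower bound of them above $t$, and concludes that the unique minimal element is least. Each of these three steps uses finiteness.

A quicker form of that argument, which we recall from [6], chooses a maximal lower bound above $t$ of the whole set $C^t$. This is the closest precedent for the second half of our proof. To obtain Theorem 1 from it, one must still show that such a bound exists in a confluence and prove both inclusions of Proposition 2. Our proof keeps the elementary inequalities of that route and drops these steps, along with the notion of maximal lower bound. The saving here is modest compared with the saving over [4].

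## 5. Conclusion

The closure theorem for confluences rests on two observations. A closure operator fixes every local meet of closed elements, and a set that contains its own local meet has a least element. Neither observation uses finiteness or relates the meets of two different up-sets. The theorem can therefore be proved immediately after the definitions, for finite and complete confluences at once, with the lattice theorem as a special case.

## A. Proofs

**Proof of Corollary 1.**

1. Let $t\in C$ and $S\subseteq C^t$. By Theorem 1, $\bigwedge_t S$ lies in $C^t$. Since $C^t\subseteq F^t$, it is also the greatest lower bound of $S$ in $C^t$.
2. By (1), $f(t)$ is a lower bound of $C^t$, and it belongs to $C^t$. Being the least element of $C^t\subseteq F^m$, it is the greatest lower bound of this set in $F^m$.
3. The condition is necessary by Theorem 1. Conversely, for each $t$ choose a minimal element $m\le t$ and put $f(t)=\bigwedge_m C^t$. This element lies in $C$ by hypothesis. It is above $t$ because $t$ is a lower bound of $C^t$ in $F^m$. So $f(t)$ is the least element of $C^t$, and the second half of the proof of Theorem 1 uses nothing more. $\square$

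**Proof of Proposition 1.** By definition, $f(t)$ is the greatest element of $F$ between $t$ and $g(t)$. In particular, $f$ is extensive.

We have $t\le f(t)\le f(f(t))\le g(f(t))\le g(g(t))=g(t)$. So $f(f(t))$ is an element of $F$ between $t$ and $g(t)$ that lies above the greatest such element. Hence $f(f(t))=f(t)$.

Let $t\le t'$ in $F$. Both $f(t)$ and $t'$ lie in $F^t$, so $f(t)\vee t'\in F$. This join lies between $t'$ and $g(t')$, because $f(t)\le g(t)\le g(t')$. Hence $f(t)\le f(t)\vee t'\le f(t')$. $\square$

**Proof of Proposition 2.** Let $u$ be a maximal lower bound of $S$. Then $\bigwedge_u S$ is a lower bound of $S$ above $u$, so it equals $u$. Conversely, let $t$ be a lower bound of $S$ and $u=\bigwedge_t S$. Any lower bound $v\ge u$ of $S$ lies in $F^t$, so $v\le u$. Thus $u$ is maximal. $\square$
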